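\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\tcrude{\theta_{crude}}
\def\tobs{\theta_{obs}}
\def\ttrue{\theta_{true}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title[]{On the Regression Models That Attenuate the Bias of a Non-Differentially Mismeasured Binary Confounder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a treatment whose effect on an outcome is confounded by an unobserved binary variable, of which a non-differential proxy is available. Standardizing on the proxy can increase the bias when the confounder acts in opposite directions among treated and untreated. We determine the generalized linear models in which this never happens, in the following sense: The treatment coefficient adjusted for the proxy (as a factor, with no other covariates) always lies between the unadjusted coefficient and the coefficient adjusted for the confounder. For a binary treatment, a regular model with link $g$ and variance function $V$ has this property if and only if $1/g'$ and $Vg'$ are polynomials of degree at most two and one, respectively. Thus, logistic, Poisson and log-binomial regression have it without any assumption of monotonicity, symmetry or correct specification, whereas probit regression lacks it even when correctly specified. We give similar characterizations for measures defined by a regular estimating equation, such as the Mantel--Haenszel odds ratio, and for treatments with three or more values. Finally, we extend the result for logistic regression to several ordinal or continuous confounders, assuming a common odds ratio, monotonicity and total positivity. The extension rests on a correlation inequality for three functions.
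\end{abstract}

\maketitle

\begin{figure}[t]
\begin{tikzpicture}[inner sep=1mm]
\node at (0,0) (A) {$A$};
\node at (2.4,0) (Y) {$Y$};
\node at (1.2,1.4) (C) {$C$};
\node at (3,1.4) (D) {$D$};
\path[->] (A) edge (Y);
\path[->] (C) edge (A);
\path[->] (C) edge (Y);
\path[->] (C) edge (D);
\end{tikzpicture}
\caption{Causal graph with treatment $A$, outcome $Y$, unobserved confounder $C$ and proxy $D$.}\label{fig:graph}
\end{figure}

\section{Introduction}

Suppose that a treatment $A$ and an outcome $Y$ share a binary cause $C$ that has not been recorded. What has been recorded is a proxy $D$ that is non-differential, i.e. independent of $(A,Y)$ given $C$. See Figure \ref{fig:graph}. A measure of the effect of $A$ on $Y$ then comes in three versions: The crude one adjusts for nothing, the observed one adjusts for $D$, and the true one adjusts for $C$.

According to \citet{Greenland1980}, the observed version lies between the other two, so adjusting for the proxy does no harm. \citet{Ogburn2012} prove this for standardized risk differences, risk ratios and odds ratios when $E[Y|A,C]$ is monotone in $C$. They show that it may fail otherwise, although not for the effect among the treated. \citet{Pena2020} shows that the monotonicity condition is testable, and \citet{Sjolander2022} give further results for a binary confounder. \citet{Pena2021} replaces monotonicity with symmetry conditions on $p(C)$, $p(A|C)$ and $p(D|C)$, and observes that no such conditions are needed in a linear path diagram. For linear regression, results of this kind go back to \citet{McCallum1972} and \citet{Wickens1972}; see \citet{Hu2026} for a binary proxy under other conditions on its error. If the confounder is not binary, then adjusting can increase the bias \citep{Brenner1993}. Sufficient conditions for that case are given by \citet{Ogburn2013}, \citet{Penaetal2021} and \citet{Zhang2024}.

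Outside linear models, these guarantees concern standardized measures. However, what a study usually reports is a coefficient from a logistic or other generalized linear model, or a Mantel--Haenszel odds ratio. In this paper, we ask for which of these measures Greenland's claim is true with no conditions on the distribution, other than that $C$ is binary. We give a complete answer for regular generalized linear models. In particular, the claim is true for logistic regression with a binary treatment, even though the odds ratio is not collapsible and even if $C$ acts in opposite directions among treated and untreated. To our knowledge, this has not been proven before.

Section \ref{sec:glm} characterizes the generalized linear models for a binary treatment, and Section \ref{sec:pooled} does the same for other ways of pooling strata. Section \ref{sec:dose} turns to non-binary treatments. Section \ref{sec:several} considers non-binary and multiple confounders, where additional assumptions are needed. Section \ref{sec:discussion} discusses the results. All the proofs are in the supplementary material.

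\section{Bounding the Observed Regression Coefficient}\label{sec:glm}

Consider the causal graph in Figure \ref{fig:graph}. Until Section \ref{sec:several}, $C$ is binary. The treatment $A$ takes the values 0 and 1, except in Section \ref{sec:dose}. The proxy $D$ takes any finite number of values. We assume that $p(a,c)>0$ and $p(d)>0$ for all $a$, $c$ and $d$, and that every $E[Y|a,c]$ belongs to a given open interval $I$. For instance, $I=(0,1)$ if $Y$ is binary. All the quantities below are population values, and smooth means infinitely differentiable.

A generalized linear model consists of a smooth link $g$ on $I$ with $g'>0$, and a smooth variance function $V>0$ on $I$. Its quasi-log-likelihood \citep{Wedderburn1974} is
\[
\Lambda(y,m)=\int_y^m \frac{y-t}{V(t)}\,dt.
\]
We only consider \emph{regular} models, meaning that $\Lambda(y,m)\to-\infty$ as $m$ tends to either end of $I$, for every $y \in I$. The Gaussian, binomial, Poisson, negative binomial and gamma models are regular, whatever the link.

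To adjust for a variable $Z$ means to fit
\begin{equation}\label{eq:model}
g(m_{az})=\theta a+\alpha_z
\end{equation}
by maximizing $\sum_{a,z}p(a,z)\Lambda(E[Y|a,z],m_{az})$. For the families just mentioned, this is maximum likelihood. A maximizer exists by regularity. If there are several, any of them may be chosen. Let $\theta_Z$ denote the fitted value of $\theta$. We write $\tcrude$, $\tobs$ and $\ttrue$ for $\theta_Z$ when $Z$ is a constant, $D$ and $C$, respectively.

We do not assume that Equation \ref{eq:model} describes the data. If it does for $Z=C$, then $\ttrue$ is the conditional causal effect $g(E[Y_1|c])-g(E[Y_0|c])$, where $Y_a$ is the counterfactual outcome under treatment $a$. If it does not, then $\ttrue$ is a summary that lies between the two conditional causal effects. In either case, it is what the analyst would obtain if $C$ were observed.

We say that a measure is \emph{attenuating} if $\tobs$ lies in the closed interval between $\tcrude$ and $\ttrue$ for every distribution as above. We say that a model is attenuating if its coefficient is. Define
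\[
q=1/g' \qquad\text{and}\qquad \ell=Vg'
\]
so that $V=q\ell$. The following theorem is our main result.

\begin{theorem}\label{the:main}
Let $A$ and $C$ be binary. A regular generalized linear model is attenuating if and only if $q$ is a polynomial of degree at most two and $\ell$ is a polynomial of degree at most one. If the model is not attenuating, then there is a counterexample with binary $D$.
\end{theorem}

\begin{corollary}\label{cor:links}
Let $A$ and $C$ be binary. A binomial model is attenuating if and only if its link is $\ln\frac{m}{1-m}$, $\ln m$ or $-\ln(1-m)$, up to an affine transformation. A regular model with canonical link is attenuating if and only if $V$ is a polynomial of degree at most two.
\end{corollary}

The natural exponential families with such a variance function are the six families of \citet{Morris1982}. Table \ref{tab:models} lists the most common models. Note that being attenuating differs from being collapsible. The latter singles out the identity and log links \citep{Gail1984}. Among binomial models, however, the logit link is attenuating and the identity link is not.

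\begin{table}[t]
\caption{Models that are attenuating for a binary confounder, by Theorems \ref{the:main} and \ref{the:dose}. The dispersion $\tau>0$ is fixed.}\label{tab:models}
\small
\begin{tabular}{l|cc|cc}
Model & $q$ & $\ell$ & Binary $A$ & Non-binary $A$\\\hline
Linear & $1$ & $1$ & yes & yes\\
Poisson, log & $m$ & $1$ & yes & yes\\
Gamma, log & $m$ & $m$ & yes & yes\\
Binomial, logit & $m(1-m)$ & $1$ & yes & no\\
Binomial, log & $m$ & $1-m$ & yes & no\\
Negative binomial, log & $m$ & $1+\tau m$ & yes & no\\
Binomial, identity & $1$ & $m(1-m)$ & no & no\\
Binomial, probit & \multicolumn{2}{c|}{not polynomials} & no & no\\
Binomial, compl. log-log & \multicolumn{2}{c|}{not polynomials} & no & no
\end{tabular}
\end{table}

The following example illustrates Theorem \ref{the:main}. Let half of the population carry a gene variant $C$. Among carriers, 80\% are treated, and the risk of $Y$ is $0.8$ with treatment and $0.2$ without. Among non-carriers, 20\% are treated, and the risks are $0.4$ and $0.6$. So, the variant raises the risk of the treated and lowers that of the untreated. Let $D$ be a test that detects half of the carriers and has no false positives. The crude and true standardized risk differences both equal $1/5$, but the observed one equals $7/30$. That is, standardizing on $D$ creates a bias where there was none. In contrast, the crude and true logistic coefficients both equal $\ln(216/91)$, and so does the observed one, as the theorem requires.

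In an attenuating model, a better proxy is never worse, and the data reveal the direction of the bias.

\begin{theorem}\label{the:order}
Let $A$ and $C$ be binary, and consider an attenuating regular generalized linear model.
\begin{enumerate}
\item[(i)] If $D'$ takes finitely many values and is independent of $(A,Y,C)$ given $D$, then $\theta_D$ lies between $\theta_{D'}$ and $\ttrue$.
\item[(ii)] If $D$ is not independent of $C$, then
\[
\sign(\tcrude-\tobs)=\sign(\tcrude-\ttrue).
\]
\end{enumerate}
\end{theorem}

For instance, if adjusting for $D$ increases the coefficient, then $\tobs$ is a lower bound of $\ttrue$. If $D$ is informative and adjusting for it leaves the coefficient unchanged, then $\tobs=\ttrue$.

One may suspect that probit regression fails only because we allow it to be misspecified. The next theorem shows that this is not so.

\begin{theorem}\label{the:correct}
Let $A$ and $C$ be binary, and consider a regular generalized linear model where $q$ is not a polynomial of degree at most two. Then, there is a distribution with binary $D$ such that Equation \ref{eq:model} holds exactly for $m_{ac}=E[Y|a,c]$, and $\tcrude=\ttrue\neq\tobs$.
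\end{theorem}

Note that $E[Y|A,C]$ is monotone in $C$ in these distributions. So, the condition of \citet{Ogburn2012} does not protect probit or complementary log-log coefficients.

\section{Other Pooled Measures}\label{sec:pooled}

Regression is only one way of pooling strata. We summarize the stratum $Z=z$ by its \emph{table} $T_z=(n_a,S_a)_a$, where $n_a=p(a,z)$ and $S_a=E[Y|a,z]p(a,z)$. We write $x_a=(n_a,S_a)$ and $y_a=S_a/n_a$. The possible tables form the open convex cone $\Omega$ given by $n_a>0$ and $y_a\in I$ for all $a$.

A \emph{score} is a function $u(T,\theta)$, with $T \in \Omega$ and $\theta$ in an open interval, that has two properties. First, it is smooth in $T$ and homogeneous, i.e. $u(\lambda T,\theta)=\lambda u(T,\theta)$ for all $\lambda>0$. Second, for every $T$, it is continuous and strictly decreasing in $\theta$ and has a root. The \emph{pooled measure} $\theta_Z$ is the unique solution of
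\[
\sum_z u(T_z,\theta)=0.
\]
We say that the score is \emph{regular} if, for every $\theta$, it is real analytic in $T$, its zero set is non-empty and has the form $y_1=\varphi_\theta(y_0)$ for a smooth $\varphi_\theta$ with positive derivative, and its gradient does not vanish on that set. The condition on the zero set says that the measure of a single stratum is a contrast between its two means.

\begin{theorem}\label{the:quadric}
Let $A$ and $C$ be binary. The pooled measure of a regular score $u$ is attenuating if and only if, for every $\theta$, there are a constant $\kappa$, a linear form $L$ and a non-singular bilinear form $B$ such that
\begin{equation}\label{eq:quadric}
\kappa\, u(T,\theta)^2+L(T)\,u(T,\theta)=B(x_1,x_0)
\end{equation}
for all $T\in\Omega$. In that case, both conclusions of Theorem \ref{the:order} hold too.
\end{theorem}

The log odds ratio of \citet{Mantel1959} has the score
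\[
u=\frac{S_1(n_0-S_0)-e^\theta S_0(n_1-S_1)}{n_0+n_1}
\]
and, thus, it is attenuating. So is the Mantel--Haenszel risk ratio, whose numerator is $S_1n_0-e^\theta S_0n_1$. On the other hand, the inverse-variance weighted log odds ratio of \citet{Woolf1955} is not attenuating, because its score is not algebraic.

The theorem also explains the known results that do not assume monotonicity. The risk difference among the treated has the score $n_1(y_1-y_0-\theta)$, which satisfies Equation \ref{eq:quadric} with $\kappa=0$ and $L=n_0$. This is the result of \citet{Ogburn2012}. Least squares has the score $n_0n_1(y_1-y_0-\theta)/(n_0+n_1)$, which satisfies it with $\kappa=0$ and $L=n_0+n_1$. Under the symmetry conditions in \citet[Theorems 2 and 3]{Pena2021}, the variance of $A$ is the same in both strata of $C$, and also in both strata of $D$. Then, the standardized risk differences coincide with the least squares coefficients, and those two theorems follow. So, the contrast that \citet{Pena2021} notes between binary variables and path diagrams is due to the method of adjustment, rather than to the type of the variables.

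\section{Non-Binary Treatments}\label{sec:dose}

Now, let $A$ be a dose with a fixed finite set of real values, entered linearly as in Equation \ref{eq:model}. Then, fewer models are attenuating.

\begin{theorem}\label{the:dose}
Let $C$ be binary, and let $A$ take finitely many and at least three values. A regular generalized linear model is attenuating if and only if both $\ell$ and $q/\ell$ are polynomials of degree at most one. In that case, both conclusions of Theorem \ref{the:order} hold too.
\end{theorem}

Thus, logistic regression fitted by maximum likelihood is no longer attenuating. However, the theorem suggests a repair. Keep the logit link and use the working variance $V=m^2(1-m)$, i.e. divide each residual in the likelihood equations by its fitted risk. This does not change $\ttrue$ when the logistic model given $C$ is correct. And the resulting coefficient is attenuating, because $\ell=m$ and $q/\ell=1-m$.

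\section{Several Confounders}\label{sec:several}

Finally, let $A$ and $Y$ be binary, and let $C=(C_1,\ldots,C_K)$ consist of ordinal or continuous confounders. Let $D$ be a vector of ordinal proxies with finitely many levels. As before, adjusting for $D$ means using one stratum per value of $D$. We assume that the mass function or density $p(a,y,c)$ and the mass function $p(d)$ are positive on the corresponding product spaces. Vectors are ordered coordinatewise, and monotone means non-decreasing or non-increasing in that order. A non-negative function $f$ is multivariate totally positive of order two (MTP$_2$) if $f(s)f(t)\le f(s\wedge t)f(s\vee t)$ for all $s$ and $t$, where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum.

\begin{theorem}\label{the:several}
Consider the causal graph in Figure \ref{fig:graph} with $A$, $Y$, $C$ and $D$ as in this section. Assume that
\begin{enumerate}
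\item[(i)] the log odds ratio between $A$ and $Y$ given $C=c$ has the same value $\ttrue$ for all $c$,
\item[(ii)] $p(Y=1|A=0,c)$ and $p(A=1|Y=0,c)$ are monotone in $c$,
\item[(iii)] $p(c|a,y)$ is MTP$_2$ in $c$ for all $a$ and $y$, and
\item[(iv)] $p(d|c)$ is MTP$_2$ in $(c,d)$.
\end{enumerate}
Then, $\tobs$ lies between $\tcrude$ and $\ttrue$, both for logistic regression and for the Mantel--Haenszel log odds ratio.
\end{theorem}

With one confounder and one proxy, condition (iii) always holds and condition (iv) is the monotone likelihood ratio condition that \citet{Zhang2024} use for standardized measures. In general, condition (iv) holds if the proxies are independent given $C$ and each has a non-decreasing likelihood ratio in the one confounder that it measures. Some confounders may have no proxy, and those with finitely many levels may be measured exactly. Conditions (i)-(iii) hold, for instance, for binary confounders in a log-linear model with pairwise interactions only, where the $C_i$--$C_j$ interactions are non-negative, the $A$--$C_i$ interactions share a sign, and the $Y$--$C_i$ interactions share a sign. Note that condition (iii) concerns dependence given $A$ and $Y$. It does not follow from marginal independence of the confounders.

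Condition (ii) involves the probability of treatment among non-cases. It cannot be replaced with $p(A=1|c)$. To see this, let $C$ have three levels, and let the probabilities of $(A,Y)=(0,0),(0,1),(1,0),(1,1)$ jointly with each level be proportional to
\[
(10,1,10,10),\qquad(10,2,8,16),\qquad(10,3,10,30).
\]
Both $p(A=1|c)$ and $p(Y=1|a,c)$ increase in $c$. The three conditional odds ratios and the crude one equal 10. If $D$ merges the last two levels, then its strata have odds ratios $10$ and $92/9$ and, thus, $\tobs>\tcrude=\ttrue$.

The difficulty in Theorem \ref{the:several} is that the odds ratio varies across the strata of $D$, so the logistic model given $D$ is misspecified. We handle this with the following inequality, which we have not found in the literature.

\begin{theorem}\label{the:inequality}
Let $f_-$ and $f_+$ be positive MTP$_2$ functions on a finite product of finite totally ordered sets. Let $f_1$, $f_2$ and $f_3$ be positive functions such that each $f_i/f_-$ is non-decreasing and each $f_i/f_+$ is non-increasing. Then,
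\[
\Big(\sum f_1\Big)\Big(\sum f_2\Big)\Big(\sum f_3\Big)\le\Big(\sum f_-\Big)\Big(\sum f_+\Big)\Big(\sum\frac{f_1f_2f_3}{f_-f_+}\Big).
\]
\end{theorem}

When $f_3=f_+$, the conclusion reduces to the inequality of \citet{Fortuin1971}.

\section{Discussion}\label{sec:discussion}

Whether it is safe to adjust for a proxy of a binary confounder depends on how one adjusts. Previous works have mostly fixed the method and restricted the distribution. We have left the distribution free and characterized the methods. For a binary treatment, the attenuating methods include logistic, Poisson and log-binomial regression, as well as the Mantel--Haenszel ratios. For these, no substantive knowledge is needed beyond the causal graph and the fact that the confounder is binary. Since the proofs use the graph only through the independence of $D$ and $(A,Y)$ given $C$, the orderings also hold when $D$ is a cause of $C$, or when $C$ is a mediator.

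The results have limits. Their target is the measure adjusted for $C$, which in general is not the average causal effect in the population. They do not say how much bias remains. And they do not cover proxies that enter the model as linear terms, or further covariates that enter as main effects. These two cases and Cox regression are natural subjects for future work.

\section*{Supplementary Material: Proofs}

We begin with some notation and five lemmas. No measure changes when all the tables are multiplied by the same positive number, so we do not normalize them. The crude table is $\sum_c T_c$. Since $D$ is non-differential,
\begin{equation}\label{eq:mix}
T_d=\sum_c p(d|c)\,T_c.
\end{equation}
Conversely, any two tables in $\Omega$ and any $p(D|C)$ come from some distribution, after rescaling. For a generalized linear model, let $m_a=g^{-1}(\theta a+\alpha)$ and
\[
M(T;\theta,\alpha)=\sum_a n_a\Lambda(y_a,m_a),\qquad r_a(\alpha;T)=\frac{S_a-n_am_a}{\ell(m_a)}.
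\]
Then, $\partial_\alpha M=\sum_a r_a$ and $\partial_\theta M=\sum_a a\,r_a$. Note that $r_a$ is linear in $T$ and that $\partial_\alpha m_a=q(m_a)$. A prime on $r_a$ denotes a derivative with respect to $\alpha$. A M\"obius function is a non-constant ratio of two affine functions.

The first lemma gives all our positive results for a binary confounder. Its second step is the convexity argument that \citet{Blackwell1953} uses to compare experiments.

\begin{lemma}\label{lem:convex}
Let $u$ be a score. Suppose that, for every $\theta$, there are a constant $\kappa$, a linear form $L$ and a quadratic form $B$ in $T$ such that $\kappa u^2+Lu=B$ on $\Omega$, where $B$ is non-degenerate or $L>0$ on $\Omega$. Then, the pooled measure is attenuating and satisfies both conclusions of Theorem \ref{the:order}.
\end{lemma}

\begin{proof}
Fix $\theta$. If $\kappa=0$, then $L$ has no zero in $\Omega$. Otherwise, $B$ would be non-degenerate and vanish on a hyperplane, which is impossible in dimension four or more.

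Let $c$ and $c'$ be the values of $C$, and let $f(t)=u((1-t)T_c+tT_{c'},\theta)$ for $t\in[0,1]$. Along this segment, $L$ is affine and $B$ is quadratic in $t$. Let $J=2\kappa f+L$. Differentiating $\kappa f^2+Lf=B$ three times gives
\[
Jf'''+3J'f''=0
\]
and, thus, $J^3f''$ is constant. If the constant is not zero, then $f''$ never vanishes. If it is zero, then $f''$ vanishes everywhere. Indeed, on an interval where $f''\neq0$, we would have $J=0$, hence $2\kappa f''=J''=0$, hence $\kappa=0$ and $L=0$, which we have excluded. So, $f$ is affine, strictly convex or strictly concave.

By homogeneity, $u(\cdot,\theta)$ is then subadditive or superadditive on the cone spanned by $T_c$ and $T_{c'}$. Let $U_Z(\theta)=\sum_z u(T_z,\theta)$. By Equation \ref{eq:mix} and $T_{d'}=\sum_d p(d'|d)T_d$, we have $U_{D'}\le U_D\le U_C$ in the first case, and the reverse in the second. The case may depend on $\theta$, but $U_D(\theta)$ always lies between $U_{D'}(\theta)$ and $U_C(\theta)$. At $\theta=\theta_D$, this says that zero lies between $U_{D'}(\theta_D)$ and $U_C(\theta_D)$. Since both functions are strictly decreasing, $\theta_D$ lies between their roots. This proves conclusion (i). A constant $D'$ shows that the measure is attenuating.

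Conclusion (ii) is now clear if $\tcrude=\ttrue$. Otherwise, it suffices to show that $\tobs\ne\tcrude$. Take $\theta=\tcrude$. Then, $2f(1/2)=0\neq U_C(\theta)=f(0)+f(1)$, so $f$ is strictly convex or strictly concave. Let $w_d=p(d|c)+p(d|c')$ and $t_d=p(d|c')/w_d$. Then, $\sum_d w_d=2$, $\sum_d w_dt_d=1$, and some $t_d\neq1/2$ because $D$ depends on $C$. By Jensen's inequality, $U_D(\theta)=\sum_d w_df(t_d)\neq0$.
\end{proof}

For the converses, we only need the score locally. Let $\Omega'\subseteq\Omega$ be an open convex cone. We say that a smooth homogeneous function $u$ on $\Omega'$ \emph{represents} a measure at $\theta$ if
\[
\sign(\theta_Z-\theta)=\sign\sum_z u(T_z)
\]
whenever all the tables $T_z$ are in $\Omega'$. For instance, a score $u(\cdot,\theta)$ represents its pooled measure at $\theta$ on $\Omega$.

\begin{lemma}\label{lem:lines}
Let $u$ represent at $\theta$ a measure that is attenuating for all binary proxies. Let $T\in\Omega'$ be such that $u(T)=0$ and the Hessian $H$ of $u$ at $T$ is indefinite. If $H(v,v)=0$, then $u(T+tv)=t\,du_T(v)$ whenever $T+tv\in\Omega'$.
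\end{lemma}

\begin{proof}
Let $R(t)=u(T+tv)-t\,du_T(v)$. Suppose first that $H(v,v)>0$. Take $t>0$ with $T+tv\in\Omega'$, and a small $s>0$. Let the strata of $C$ be
\[
T_c=t(T-sv)\qquad\text{and}\qquad T_{c'}=s(T+tv).
\]
Their sum is $(s+t)T$, so $\tcrude=\theta$. For $0<\epsilon<\min(s,t)$, the two tables
\[
\frac{s+t}{2}(T\pm\epsilon v)=\frac{t\mp\epsilon}{2t}\,T_c+\frac{s\pm\epsilon}{2s}\,T_{c'}
\]
are the strata of a binary proxy. Their values of $u$ add up to $\frac{s+t}{2}(R(\epsilon)+R(-\epsilon))$, which is positive for small $\epsilon$. Then, $\tobs>\tcrude$ and, by attenuation, $\ttrue>\theta$. That is,
\[
0<u(T_c)+u(T_{c'})=tR(-s)+sR(t).
\]
Dividing by $s$ and letting $s\to0$ gives $R(t)\ge0$. Replacing $v$ with $-v$ gives the same for $t<0$. Likewise, $H(v,v)<0$ implies $R(t)\le0$. Since $H$ is indefinite, a vector with $H(v,v)=0$ is a limit of vectors of either kind. The result follows by continuity.
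\end{proof}

\begin{lemma}\label{lem:mobius}
Let $A$ be binary, and let $u$ represent at $\theta$ a measure that is attenuating for all binary proxies. Suppose that the zero set $\mathcal Z$ of $u$ is given by $y_1=\varphi(y_0)$ with $\varphi$ smooth and $\varphi'>0$, and that $du\ne0$ on $\mathcal Z$. Then, at every $T\in\mathcal Z$, the restriction of $H$ to the tangent space of $\mathcal Z$ is a product of two linearly independent linear forms, and $\varphi$ is a M\"obius function near $y_0$.
\end{lemma}

\begin{proof}
Near $T$, write $u=k_0F$, where $F=y_1-\varphi(y_0)$ and $k_0$ is smooth and non-zero. For a direction $v=(\dot n_a,\dot S_a)_a$, let $\rho_a=\dot n_a/n_a$ and $\dot y_a=(\dot S_a-y_a\dot n_a)/n_a$. These four numbers are linear coordinates of $v$. The means of $T+tv$ are
\begin{equation}\label{eq:means}
y_a(t)=y_a+\frac{t\,\dot y_a}{1+t\rho_a}.
\end{equation}
The direction is tangent to $\mathcal Z$ if and only if $\dot y_1=\varphi'\dot y_0$. In that case,
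\[
H(v,v)=k_0\,d^2F(v,v)=k_0\,\dot y_0\,\big(2\varphi'\cdot(\rho_0-\rho_1)-\varphi''\dot y_0\big).
\]
This proves the first claim and shows that $H$ is indefinite. Now, choose a tangent $v$ with $\dot y_0=1$ and $\rho_0-\rho_1=\varphi''/(2\varphi')$. By Lemma \ref{lem:lines}, $u(T+tv)=0$ and, thus, $y_1(t)=\varphi(y_0(t))$ for small $t$. Both $y_0(t)$ and $y_1(t)$ are M\"obius functions by Equation \ref{eq:means}. Hence, so is $\varphi$.
\end{proof}

The last two lemmas apply these ideas to a regular generalized linear model, for a treatment with any finite number of values.

\begin{lemma}\label{lem:profile}
Let $u=\sum_a a\,r_a(\alpha;T)$, where $\alpha$ solves $\sum_a r_a(\alpha;T)=0$.
\begin{enumerate}
\item[(i)] If $\ell$ is affine, then $u$ is a score and its pooled measure is the regression coefficient.
\item[(ii)] For any $\ell$, let $T^*\in\Omega$ be fitted exactly, i.e. $g(y_a^*)=\theta^* a+\alpha^*$ for all $a$. Set $\theta=\theta^*$ and take the solution $\alpha$ near $\alpha^*$. Then, $u$ represents the coefficient at $\theta^*$ on some open convex cone that contains $T^*$.
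\end{enumerate}
\end{lemma}

\begin{proof}
If $\ell$ is affine, then
\begin{equation}\label{eq:rprime}
r_a'=-n_a\,\ell(y_a)\,\frac{q(m_a)}{\ell(m_a)^2}<0.
\end{equation}
So, $M$ has a negative definite Hessian on its open convex domain in $(\theta,\alpha)$. By regularity, $\max_\alpha M$ is attained for every feasible $\theta$, and so is the joint maximum. By the implicit function theorem, $\max_\alpha M$ is smooth. It is also homogeneous in $T$ and strictly concave in $\theta$, with derivative $u$. This proves (i).

For (ii), normalize the tables so that $\sum_a n_a=1$. The function $M(T^*;\cdot,\cdot)$ attains its maximum value zero at $(\theta^*,\alpha^*)$. Its Hessian is negative definite there, because $r_a'=-n_aq(y_a^*)/\ell(y_a^*)$ at that point. Choose an open box $N$ centered at $(\theta^*,\alpha^*)$ on which the Hessian of $M(T;\cdot,\cdot)$ is negative definite for all $T$ near $T^*$. Note that $\Lambda(y,m)$ decreases as $m$ moves away from $y$. So, outside any given neighborhood of $(\theta^*,\alpha^*)$, $M(T;\cdot,\cdot)$ is below a negative constant, uniformly for $T$ near $T^*$.

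This has two consequences for $P(T,\theta)=\max_\alpha M(T;\theta,\alpha)$. First, there is an $\epsilon>0$ such that, for $T$ near $T^*$ and $|\theta-\theta^*|\le\epsilon$, the maximum is attained only inside $N$. For such $\theta$, then, $P$ is smooth and strictly concave in $\theta$, and $\partial_\theta P(T,\theta^*)=u(T)$. Second, for $T$ still closer to $T^*$, we have $P(T,\theta)<P(T,\theta^*)$ whenever $|\theta-\theta^*|\ge\epsilon$. Both properties are preserved by positive linear combinations. Let $\Omega'$ be the cone over a small ball of normalized tables around $T^*$. For tables in $\Omega'$, the function $\sum_z P(T_z,\theta)$ therefore has a unique maximizer $\theta_Z$, and $\theta_Z-\theta^*$ has the sign of $\sum_z u(T_z)$.
\end{proof}

In the setting of Lemma \ref{lem:profile}(ii), define
\[
\bar a(\alpha)=\frac{\sum_a a\,r_a(\alpha;T^*)}{\sum_a r_a(\alpha;T^*)}
\qquad\text{and}\qquad
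G_v(\alpha)=\sum_a\big(a-\bar a(\alpha)\big)\,r_a(\alpha;v).
\]
Each $r_a(\cdot;T^*)$ vanishes at $\alpha^*$ with a negative derivative. So, $\bar a$ extends smoothly to $\alpha^*$, where it is the mean of $a$ with weights $n_a^*q(y_a^*)/\ell(y_a^*)$. Let $\alpha(t)$ be the intercept for the table $T^*+tv$. At $\alpha=\alpha(t)$, we have $\sum_a r_a(\alpha;T^*)=-t\sum_a r_a(\alpha;v)$ and, thus,
\begin{equation}\label{eq:G}
u(T^*+tv)=t\,G_v(\alpha(t)).
\end{equation}
In particular, $du_{T^*}(v)=G_v(\alpha^*)$, which is non-zero for some $v$.

\begin{lemma}\label{lem:ell}
If the model is attenuating for all binary proxies, then $\ell$ is affine. Moreover, for every exactly fitted $T^*$, there is a number $\lambda$ such that $G_v''(\alpha^*)=\lambda\,G_v'(\alpha^*)$ for all $v$.
\end{lemma}

\begin{proof}
By Equation \ref{eq:G}, $H(v,v)=2\lambda_1(v)\lambda_2(v)$ for the linear forms
\[
\lambda_1(v)=G_v'(\alpha^*)\qquad\text{and}\qquad\lambda_2(v)=\alpha'(0)=-\frac{\sum_a r_a(\alpha^*;v)}{\sum_a r_a'(\alpha^*;T^*)}.
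\]
Let $v^a$ be the direction that agrees with $T^*$ in arm $a$ and is zero in the other arms. If $a\ne\bar a(\alpha^*)$, then $\lambda_2(v^a)=0\neq\lambda_1(v^a)$. Since $\lambda_2$ is not identically zero, the two forms are linearly independent and $H$ is indefinite. By Lemma \ref{lem:lines} and Equation \ref{eq:G},
\begin{equation}\label{eq:constant}
G_v\text{ is constant near }\alpha^*\text{ whenever }\lambda_1(v)=0\ne\lambda_2(v).
\end{equation}
Such directions span the kernel of $\lambda_1$. So, the linear form $v\mapsto G_v''(\alpha^*)$ vanishes on that kernel, which proves the second claim.

For the first claim, take any $m^*\in I$. Let $\theta^*=0$ and $y_a^*=m^*$ for all $a$. Then, all the $m_a$ equal $m=g^{-1}(\alpha)$, and $\bar a$ is constant. Pick $a\ne\bar a$. Let $v$ be zero outside arm $a$, and choose it in arm $a$ so that $\dot S_a-\dot n_am$ is the tangent line of $\ell$ at $m^*$. Then,
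\[
G_v=(a-\bar a)\,\frac{\dot S_a-\dot n_am}{\ell(m)}
\]
and $\lambda_1(v)=0\neq\lambda_2(v)$. By Equation \ref{eq:constant}, $\ell$ coincides with its tangent line near $m^*$. Hence, $\ell''=0$ on $I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:main}]
Let $\varphi_\theta(m)=g^{-1}(g(m)+\theta)$. Then, $m_1=\varphi_\theta(m_0)$, $\varphi_0(m)=m$ and $\partial_\theta\varphi_\theta=q(\varphi_\theta)$.

We start with sufficiency. Let $q(m)=q_0+q_1m+q_2m^2$ and $\ell(m)=\sigma-\nu m$. Treat pairs as column vectors, and let
\[
Q=\begin{pmatrix}0&-q_2\\q_0&q_1\end{pmatrix}.
\]
Then, $\partial_\theta(1,\varphi_\theta)=Q\,(1,\varphi_\theta)+q_2\varphi_\theta\cdot(1,\varphi_\theta)$. So, $(1,m_1)$ is a scalar multiple of $e^{\theta Q}(1,m_0)$. In other words, the non-singular bilinear form
\[
B(x_1,x_0)=\det\big(x_1,\;e^{\theta Q}x_0\big)
\]
vanishes at $((1,m_1),(1,m_0))$.

The score in Lemma \ref{lem:profile}(i) satisfies $u=r_1=-r_0$. That is,
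\[
S_1-u\sigma=m_1(n_1-u\nu)\qquad\text{and}\qquad S_0+u\sigma=m_0(n_0+u\nu).
\]
Let $b=(\nu,\sigma)$. These equations say that $x_1-ub$ is a multiple of $(1,m_1)$ and $x_0+ub$ is a multiple of $(1,m_0)$. Therefore, $B(x_1-ub,x_0+ub)=0$, i.e.
\[
B(b,b)\,u^2+\big(B(b,x_0)-B(x_1,b)\big)\,u=B(x_1,x_0).
\]
The right-hand side is a non-degenerate quadratic form in $T$. So, Lemma \ref{lem:convex} applies.

We continue with necessity. Suppose that the model is attenuating for all binary proxies. Then, $\ell$ is affine by Lemma \ref{lem:ell}. Take any $m$ and $\theta$ for which $\varphi_\theta(m)$ is defined, and a table $T^*$ with means $y_0^*=m$ and $y_1^*=\varphi_\theta(m)$. Near $T^*$, the function $u$ in Lemma \ref{lem:profile}(ii) vanishes if and only if $r_0=r_1=0$, i.e. if and only if $y_1=\varphi_\theta(y_0)$. Its gradient is non-zero there by Equation \ref{eq:G}. By Lemma \ref{lem:mobius}, $\varphi_\theta$ is a M\"obius function near $m$ and, thus,
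\begin{equation}\label{eq:schwarz}
2\varphi_\theta'(m)\,\varphi_\theta'''(m)=3\varphi_\theta''(m)^2.
\end{equation}
Differentiating with respect to $\theta$ at $\theta=0$ gives $q'''(m)=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:links}]
For a binomial model, $q\ell=m(1-m)$. So, the conditions in Theorem \ref{the:main} hold if and only if $\ell$ is proportional to $1$, $1-m$ or $m$. Integrating $g'=\ell/V$ gives the three links. For a canonical link, $\ell$ is constant and $q$ is proportional to $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:order}]
By Theorem \ref{the:main} and the first half of its proof, Lemma \ref{lem:convex} applies to every attenuating model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:correct}]
Since $q'''$ is not identically zero, Equation \ref{eq:schwarz} fails for some $\theta$ and $m$. So, $\varphi=\varphi_\theta$ is not a M\"obius function on some interval $[m_-,m_+]$ in its domain. Pick $m^*\in(m_-,m_+)$. Let $T_c$ have means $(y_0,y_1)=(m_-,\varphi(m_-))$, and let $T_{c'}$ have means $(m_+,\varphi(m_+))$. Choose their weights $n_a$, separately in each arm, so that $T_c+T_{c'}$ has means $(m^*,\varphi(m^*))$. This is possible because $\varphi$ is increasing. Both the crude and the true fits are then exact, and $\tcrude=\ttrue=\theta$.

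The means of $(1-t)T_c+tT_{c'}$ are M\"obius functions of $t$, and $y_0(t)$ covers $[m_-,m_+]$ as $t$ covers $[0,1]$. Hence, $y_1(t)\neq\varphi(y_0(t))$ for some $t\in(0,1)$, and $t\ne1/2$. After swapping $c$ and $c'$ if necessary, $t<1/2$. Let $\lambda=t/(1-t)$, and let $D$ have the strata $T_c+\lambda T_{c'}$ and $(1-\lambda)T_{c'}$.

Suppose that $\tobs=\theta$. Then, the second stratum is fitted exactly, because this maximizes its contribution to the quasi-log-likelihood. So, it has $r_0=r_1=0$. The first-order conditions for $\theta$ and for the intercept of the first stratum then imply that $r_1=0$ and $r_0+r_1=0$ in the first stratum. This contradicts $y_1(t)\neq\varphi(y_0(t))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:quadric}]
Sufficiency and the last claim follow from Lemma \ref{lem:convex}. The proof of necessity is in the spirit of the classical fact that a doubly ruled surface is a quadric. Fix $\theta$ and a table $T^*$ in the zero set $\mathcal Z$ of $u$. By analyticity, it suffices to prove Equation \ref{eq:quadric} near $T^*$.

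By Lemma \ref{lem:mobius}, $\varphi_\theta$ is locally a M\"obius function. So, near $T^*$, $\mathcal Z$ is the zero set of a non-singular bilinear form $B(x_1,x_0)$. The gradients of $u$ and $B$ do not vanish there. Hence, $B=ku$ for a smooth function $k$, which is homogeneous of degree one. We must show that $k=\kappa u+L$.

Let $T\in\mathcal Z$ be near $T^*$. Call a direction $v$ \emph{admissible} at $T$ if $H(v,v)=0$ and $du(v)=1$. For such a direction, $u(T+tv)=t$ by Lemma \ref{lem:lines}, whereas $B(T+tv)$ is a polynomial of degree at most two that vanishes at $t=0$. So, both $u$ and $k$ are affine along the line $T+tv$.

Next, note that $T$ is tangent to $\mathcal Z$ and $H(T,\cdot)=d^2k(T,\cdot)=0$, by homogeneity. By Lemma \ref{lem:mobius}, there are tangent vectors $e_1$ and $e_2$ with $H(e_1,e_1)=H(e_2,e_2)=0$ and $H(e_1,e_2)=1/2$. Choose $e_3$ with $du(e_3)=1$ and $H(e_3,e_1)=H(e_3,e_2)=0$. Then, $T,e_1,e_2,e_3$ is a basis, and $v=se_1+te_2+e_3$ is admissible if and only if $st+H(e_3,e_3)=0$. The polynomial $d^2k(v,v)$ in $(s,t)$ has degree at most two and vanishes on this hyperbola or pair of lines. So, it is a multiple of $st+H(e_3,e_3)$. Consequently,
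\[
d^2k=\kappa(T)\,H\quad\text{on }\mathcal Z
\]
for a function $\kappa$, which is smooth because $H\neq0$.

Differentiating this identity along a tangent vector $w$ gives
\[
(d^3k-\kappa\,d^3u)(w,\cdot,\cdot)=d\kappa(w)\,H.
\]
The trilinear form on the left is symmetric. Hence, $d\kappa(w)H(w',v)=d\kappa(w')H(w,v)$ for all tangent $w$ and $w'$ and all $v$. Taking $(w,w',v)$ equal to $(e_1,e_2,e_1)$, $(e_2,e_1,e_2)$ and $(T,e_1,e_2)$ gives $d\kappa(e_1)=d\kappa(e_2)=d\kappa(T)=0$. So, $\kappa$ is constant on $\mathcal Z$ near $T^*$.

The Hessian of $k-\kappa u$ then vanishes on $\mathcal Z$. So, its differential is the same linear form $L$ at all the points of $\mathcal Z$ near $T^*$. By Euler's identity, $k-\kappa u=L$ at those points. Thus, $k-\kappa u-L$ and its gradient vanish on $\mathcal Z$. Since this function is affine along admissible lines, it vanishes on them.

Finally, admissible lines cover a neighborhood of $T^*$. To see it, note that $v^*=e_1-H(e_3,e_3)e_2+e_3$ is admissible at $T^*$, and the forms $du$ and $H(v^*,\cdot)$ are linearly independent because $du(e_2)=0\neq H(v^*,e_2)$. By the implicit function theorem, $v^*$ extends to a smooth field $v(T)$ of admissible directions on $\mathcal Z$. The field is transversal to $\mathcal Z$, so $(T,t)\mapsto T+tv(T)$ is a local diffeomorphism at $(T^*,0)$.
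\end{proof}

\begin{proof}[Proof of Theorem \ref{the:dose}]
Let $w=q/\ell$ and $\gamma=w'\ell-w\ell'=q'-2q\ell'/\ell$, as functions of $m$.

We start with sufficiency. If $w$ and $\ell$ are affine, then $\gamma$ is constant. The derivative of $\ln(q/\ell^2)$ with respect to $\eta=g(m)$ equals $\gamma$, so $q/\ell^2$ is proportional to $e^{\gamma\eta}$. Fix $\theta$ and a feasible intercept $\alpha_0$. Integrating Equation \ref{eq:rprime} gives
\[
r_a(\alpha;T)=R_a-\xi(\alpha)\,\omega_a
\]
where $R_a=r_a(\alpha_0;T)$, $\omega_a=n_a\ell(y_a)e^{\gamma\theta a}>0$, and $\xi(\alpha)$ does not depend on $a$. Both $R_a$ and $\omega_a$ are linear in $T$. Eliminating $\xi$ with the equation $\sum_a r_a=0$ shows that the score in Lemma \ref{lem:profile}(i) satisfies
\[
\Big(\sum_a\omega_a\Big)u=\Big(\sum_a\omega_a\Big)\Big(\sum_a aR_a\Big)-\Big(\sum_a R_a\Big)\Big(\sum_a a\,\omega_a\Big).
\]
So, Lemma \ref{lem:convex} applies with $\kappa=0$ and $L=\sum_a\omega_a$.

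We continue with necessity. By Lemma \ref{lem:ell}, $\ell$ is affine. Let $T^*$ be fitted exactly, and let $\gamma_a=\gamma(y_a^*)$. A direct calculation gives $r_a''(\alpha^*;T^*)=\gamma_a\,r_a'(\alpha^*;T^*)$. Apply the second claim of Lemma \ref{lem:ell} to the direction $v^a$ from its proof, for which $G_{v^a}=(a-\bar a)\,r_a(\cdot;T^*)$. After dividing by $r_a'(\alpha^*;T^*)$, we obtain
\begin{equation}\label{eq:hyperbola}
\big(a-\bar a(\alpha^*)\big)(\gamma_a-\lambda)=2\bar a'(\alpha^*)\quad\text{for all }a.
\end{equation}
Changing the weights $n_a^*$ while keeping the means $y_a^*$ can change $\bar a(\alpha^*)$, but it does not change $\gamma_a$. Subtract two instances of Equation \ref{eq:hyperbola} with different values of $\bar a(\alpha^*)$. The terms $a\gamma_a$ cancel, and it follows that $\gamma_a$ is an affine function of $a$. The left-hand side of Equation \ref{eq:hyperbola} is then a polynomial in $a$ of degree at most two that takes the same value at three points. So, its quadratic coefficient is zero, i.e. $\gamma_a$ does not depend on $a$.

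Given $m\in I$, the point $m$ and any sufficiently close point are the means of two arms of some exactly fitted table. Hence, $\gamma$ is constant on $I$. Then, $0=\gamma'=w''\ell-w\ell''=w''\ell$ and, thus, $w$ is affine.
\end{proof}

The remaining proofs use three facts from \citet[Sections 3 and 4]{Karlin1980}. First, products and marginals of MTP$_2$ functions are MTP$_2$. Second, if $(X,X')$ has an MTP$_2$ density and $f$ is non-decreasing, then $E[f(X)|X'=x']$ is non-decreasing in $x'$. Third, if $X$ has an MTP$_2$ density and $f$ and $h$ are non-decreasing, then $E[fh]\ge E[f]E[h]$. The proof of Theorem \ref{the:several} also uses Theorem \ref{the:inequality}, which is proven independently afterwards.

\begin{proof}[Proof of Theorem \ref{the:several}]
Let $f(c)$ be the odds of $A=1$ given $Y=0$ and $c$, and let $h(c)$ be the odds of $Y=1$ given $A=0$ and $c$. By condition (i),
\[
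p(a,y,c)=p(0,0,c)\,f(c)^a\,h(c)^y\,e^{\ttrue ay}.
\]
Swapping the labels of $A$ reverses the direction of $f$ and keeps that of $h$, and vice versa for $Y$. Either swap negates the three log odds ratios and preserves the assumptions. So, we may assume that $f$ and $h$ are non-decreasing. We prove that $\ttrue\le\tobs\le\tcrude$.

Let $P_{ay}(d)=p(a,y,d)$, and let $E_{ay}[\,\cdot\,|d]$ denote expectation given $A=a$, $Y=y$ and $D=d$. Given $A=a$ and $Y=y$, the density of $(C,D)$ is $p(c|a,y)p(d|c)$, which is MTP$_2$. Then,
\[
\frac{P_{11}(d)P_{00}(d)}{P_{10}(d)P_{01}(d)}=e^{\ttrue}\frac{E_{00}[fh|d]}{E_{00}[f|d]\,E_{00}[h|d]}\ge e^{\ttrue}.
\]
So, $u(T_d,\ttrue)\ge0$ for all $d$ and for both scores. Hence, $\tobs\ge\ttrue$. Moreover, the four ratios
\begin{equation}\label{eq:ratios}
\begin{aligned}
\frac{P_{10}}{P_{00}}&=E_{00}[f|d],&\qquad\frac{P_{11}}{P_{10}}&=e^{\ttrue}E_{10}[h|d],\\
\frac{P_{01}}{P_{00}}&=E_{00}[h|d],&\qquad\frac{P_{11}}{P_{01}}&=e^{\ttrue}E_{01}[f|d]
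\end{aligned}
\end{equation}
are non-decreasing in $d$.

Now, let $\psi=e^{\tcrude}$. We claim that both scores can be written as
\begin{equation}\label{eq:W}
u(T,\tcrude)=\frac{P_{11}P_{00}-\psi P_{10}P_{01}}{W}
\end{equation}
where $W$ is a positive function of the four cells that is homogeneous of degree one and increasing in each cell. For the Mantel--Haenszel score, $W$ is the sum of the cells. For logistic regression, the fitted cells are $P_{11}-u$, $P_{00}-u$, $P_{10}+u$ and $P_{01}+u$. They are positive and satisfy
\[
(P_{11}-u)(P_{00}-u)=\psi(P_{10}+u)(P_{01}+u).
\]
Expanding gives $uW=P_{11}P_{00}-\psi P_{10}P_{01}$ with
\[
W=P_{11}+P_{00}+\psi(P_{10}+P_{01})+(\psi-1)u.
\]
Let $J=(P_{11}-u)+(P_{00}-u)+\psi(P_{10}+u)+\psi(P_{01}+u)$. Implicit differentiation gives
\[
\frac{\partial u}{\partial P_{11}}=\frac{P_{00}-u}{J}\in(0,1)\qquad\text{and}\qquad\frac{\partial u}{\partial P_{10}}=-\frac{\psi(P_{01}+u)}{J}\in(-1,0)
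\]
and likewise for $P_{00}$ and $P_{01}$. So, each partial derivative of $W$ is a convex combination of $1$ and $\psi$ and, thus, positive. By Euler's identity, $W>0$. This proves the claim.

Let $d\le d'$. By Equation \ref{eq:ratios}, each of the four numbers $P_{ay}(d')/P_{ay}(d)$ is at least $P_{00}(d')/P_{00}(d)$ and at most $P_{11}(d')/P_{11}(d)$. Since $W$ is increasing and homogeneous, the same holds for $W(d')/W(d)$. That is, $W/P_{00}$ is non-decreasing and $W/P_{11}$ is non-increasing in $d$. Moreover, $P_{00}$ and $P_{11}$ are MTP$_2$, being marginals of MTP$_2$ functions. So, Theorem \ref{the:inequality} applies with $f_-=P_{00}$, $f_+=P_{11}$, $f_1=P_{10}$, $f_2=P_{01}$ and $f_3=P_{00}P_{11}/W$. It gives
\[
\sum_d\frac{P_{00}P_{11}}{W}\le\frac{\sum_d P_{00}\sum_d P_{11}}{\sum_d P_{10}\sum_d P_{01}}\sum_d\frac{P_{10}P_{01}}{W}=\psi\sum_d\frac{P_{10}P_{01}}{W}.
\]
By Equation \ref{eq:W}, $\sum_d u(T_d,\tcrude)\le0$ and, thus, $\tobs\le\tcrude$.
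\end{proof}

\begin{proof}[Proof of Theorem \ref{the:inequality}]
Let $F=f_1f_2f_3/(f_-f_+)$. We start with a single totally ordered set. Expand both sides as sums over triples of points, and symmetrize. It suffices to prove that, for all $d_1\le d_2\le d_3$,
\[
\sum_\pi f_1(d_{\pi(1)})f_2(d_{\pi(2)})f_3(d_{\pi(3)})\le\sum_\pi f_-(d_{\pi(1)})f_+(d_{\pi(2)})F(d_{\pi(3)})
\]
where $\pi$ ranges over the permutations of $\{1,2,3\}$. Dividing each of the six functions by its value at $d_2$ divides both sides by the same number, because $f_1f_2f_3=f_-f_+F$. So, we may assume that they all equal one at $d_2$. Let
\[
R=\frac{f_+(d_3)}{f_-(d_3)},\quad X_i=\frac{f_i(d_3)}{f_-(d_3)},\quad R'=\frac{f_-(d_1)}{f_+(d_1)},\quad X_i'=\frac{f_i(d_1)}{f_+(d_1)}.
\]
By assumption, $1\le X_i\le R$ and $1\le X_i'\le R'$. Let $P=X_1X_2X_3/R$ and $P'=X_1'X_2'X_3'/R'$. After dividing by $f_-(d_3)f_+(d_1)$, the inequality to prove becomes
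\begin{equation}\label{eq:six}
\sum_{i\ne j}X_iX_j'\le1+RR'+P+PR'+P'+P'R.
\end{equation}
For fixed $R$ and $R'$, both sides are affine in each of the six variables $X_i$ and $X_j'$ separately. So, we may assume that $X_i\in\{1,R\}$ and $X_j'\in\{1,R'\}$. There are three cases.

First, suppose that neither $(X_1,X_2,X_3)$ nor $(X_1',X_2',X_3')$ is constant. Then, they are permutations of $(1,P,R)$ and $(R',P',1)$, with $P\in\{1,R\}$ and $P'\in\{1,R'\}$. The left-hand side of Equation \ref{eq:six} equals $\sum_i X_i\sum_j X_j'-\sum_i X_iX_i'$. By the rearrangement inequality, this is at most
\[
(1+P+R)(R'+P'+1)-(R'+PP'+R)
\]
which is the right-hand side.

Second, suppose that both triples are constant, with values $X$ and $X'$. The left-hand side is $6XX'$. The product of the six terms on the right-hand side is $(PR)^2(P'R')^2=(XX')^6$. So, Equation \ref{eq:six} is the inequality of arithmetic and geometric means.

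Third, suppose that exactly one triple is constant. By symmetry, let it be the first one, with value $X$. The left-hand side is $2X(1+P'+R')$ with $P'\in\{1,R'\}$. The right-hand side minus the left-hand side equals
\[
(R-1)\Big(P'-\frac1R+\frac{R'(R-1)}{R}\Big)\ge0
\]
if $X=1$, and it equals $(R-1)(R-1+RR'-P')\ge0$ if $X=R$. This proves the result for one totally ordered set.

We finish by induction on the number of coordinates. Write a point as $(s,t)$, where $s$ is its first coordinate, and let a bar denote summation over $s$. By the case just proven,
\[
\bar F(t)\ge\frac{\bar f_1(t)\bar f_2(t)\bar f_3(t)}{\bar f_-(t)\bar f_+(t)}
\]
for every $t$. The marginals $\bar f_-$ and $\bar f_+$ are MTP$_2$. The ratio $\bar f_i(t)/\bar f_-(t)$ is the conditional expectation of $f_i/f_-$ given $t$, under the distribution proportional to $f_-$. It is non-decreasing in $t$, because $f_i/f_-$ is non-decreasing in both $s$ and $t$, and $f_-$ is MTP$_2$. Likewise, $\bar f_i/\bar f_+$ is non-increasing. So, the induction hypothesis applies to the barred functions. Together with the last display, it gives the result.
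\end{proof}

\end{document}
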